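# A short convergence proof for a double direction method for convex-constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Abdullahi, Al-Yaari, Abubakar, Halilu and Muhamed states that their double direction projection method converges to a solution of a solvable convex-constrained system $F(v)=0$ when $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. This note gives a short, self-contained proof that uses no uniform bound on the acceleration parameter, no sufficient descent condition and no bound on the search directions. These can be omitted because the second direction alone keeps the first trial step away from zero. The proof needs only continuity in place of Lipschitz continuity, and it is valid for every positive sequence of acceleration parameters. It covers every run in which the original method is defined. One added rule removes the only case, a division by zero, in which it is not.

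**Keywords:** monotone equations; convex constraints; double direction method; acceleration parameter; global convergence

**Mathematics Subject Classification:** 47H05, 65H10, 65K05, 90C56

## 1. Introduction

Many problems in optimization and signal recovery lead to a constrained system of nonlinear equations
$$F(v)=0,\qquad v\in\mathcal D,\tag{1.1}$$
where $\mathcal D\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal S$ is the solution set of (1.1).

A widely used approach is the hyperplane projection technique of Solodov and Svaiter [11], which Wang et al. [12] extended to convex constraints. A line search along a direction $d_k$ produces a hyperplane that separates the iterate $v_k$ from $\mathcal S$, and the iterate is moved towards that hyperplane. Halilu et al. [4] studied double direction methods for (1.1). More recently, Abdullahi et al. [1] combined two directions, an acceleration parameter $\delta_k$ of Barzilai–Borwein type [2], and the Picard–Mann process [8]. Their main result [1, Theorem 3.6] states that the iterates converge to a solution if $F$ is monotone and Lipschitz continuous and $\mathcal S\neq\emptyset$.

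The usual analysis of such methods starts from two estimates with constants $p,q>0$ independent of $k$:
$$F(v_k)^Td_k\le-p\|F(v_k)\|^2,\qquad \|d_k\|\le q\|F(v_k)\|.\tag{1.2}$$
For instance, they are the hypotheses in the form of the unified theorem of Ou and Li [10] recalled in [6, Section 2]. Other studies control the directions by safeguards [3], by clipping the spectral parameter [5], or by rescaling and an angle condition [9]. In [1], the control comes from two-sided bounds on $\delta_k$, which use Lipschitz continuity. It is followed by a uniform lower bound on the step size.

The shortest arguments known to us are of the kind written out in [5, Theorem 1] and [6, Theorem 4.1]. They avoid the lower bound on the step size by passing to the limit in the last rejected trial of the line search. However, they still need sufficient descent, bounded directions, and a convergent subsequence of directions. Adapting them to the method of [1] would therefore retain the bounds on $\delta_k$.

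This note shows that this whole part of the analysis is unnecessary. Up to a factor of at least one, the double direction step is
$$-\left(\frac{\alpha}{\delta_k}+\alpha^2\right)F(v_k),\qquad \alpha=\xi,\ \xi\rho,\ \xi\rho^2,\dots,$$
where $\xi>0$ and $0<\rho<1$. Whatever the value of $\delta_k>0$, the coefficient in parentheses starts above $\xi^2$, and one backtracking step multiplies it by at least $\rho^2$. These two facts replace (1.2).

The other ingredients are classical. The distance inequality and the limit in the last rejected trial both belong to the Solodov–Svaiter argument [11]. Backtracking on a forward step of a merely continuous operator is also well established; see [7] and the references there.

The contributions of the note are the following.

- It proves [1, Theorem 3.6] from one distance inequality and one passage to the limit. The only property of $\delta_k$ used is its sign.
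- For monotone $F$ with $\mathcal S\ne\emptyset$, the same proof gives convergence under continuity alone and for arbitrary positive $\delta_k$.
- It shows that the iteration is well defined under these assumptions, once trial points that are zeros of $F$ outside $\mathcal D$ are rejected.

Section 2 states the method, and Section 3 contains the complete proof. Section 4, which that proof does not use, gives rates for Lipschitz continuous maps. Section 5 concludes.

## 2. Preliminaries and the method

Let $P_{\mathcal D}$ be the orthogonal projection onto $\mathcal D$. The only fact quoted without proof, apart from elementary analysis, is the standard inequality
$$\|P_{\mathcal D}[v]-y\|\le\|v-y\|,\qquad v\in\mathbb R^n,\ y\in\mathcal D.\tag{2.1}$$

**Algorithm 2.1.** Choose $v_0\in\mathcal D$, $\rho\in(0,1)$, $\lambda\in[0,1)$, $w\in(0,2)$ and $\sigma,\gamma,\xi>0$. Put $\delta_0=c_0=1$, and $c_k=1+\lambda$ for $k\ge1$. For $k=0,1,\dots$, perform the following steps.

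**Step 1.** If $F(v_k)=0$, stop. Otherwise, put $d_k=-c_k\delta_k^{-1}F(v_k)$.

**Step 2.** For $m=0,1,\dots$, put $\alpha=\xi\rho^m$, $\mu=\alpha+\alpha^2\delta_k$ and $z=v_k+\mu d_k$. Let $z_k$ be the first of these trial points that satisfies
$$-F(z)^Td_k\ge\sigma\mu\|F(z)\|\,\|d_k\|^2\tag{2.2}$$
and is not a zero of $F$ outside $\mathcal D$.

**Step 3.** If $F(z_k)=0$, stop and return $z_k$. Otherwise, put
$$\lambda_k=\frac{F(z_k)^T(v_k-z_k)}{\|F(z_k)\|^2},\qquad v_{k+1}=P_{\mathcal D}[v_k-w\lambda_kF(z_k)].\tag{2.3}$$

**Step 4.** With $s_k=v_{k+1}-v_k$ and $y_k=F(v_{k+1})-F(v_k)+\gamma s_k$, put
$$\delta_{k+1}=\max\left\{\frac{s_k^Ty_k}{s_k^Ts_k},\ \frac{y_k^Ty_k}{y_k^Ts_k}\right\}.\tag{2.4}$$

**Remark 2.2.** The case $\lambda\in(0,1)$ is Algorithm 2.1 of [1], and $\lambda=0$ is Algorithm 1.1 of [1], with two conventions.

(a) The stopping tolerances are zero. Positive tolerances only truncate the sequence.

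(b) Step 2 rejects a zero of $F$ outside $\mathcal D$. In [1], such a point is accepted and gives $\lambda_k=0/0$. This happens, for example, for $F(v)=\max\{v,0\}$, $\mathcal D=[0,\infty)$ and $v_0=\xi=1$, where the first trial point is $-1$. The added rule changes no run in which the original method is defined.

## 3. Convergence analysis

This section proves global convergence under the following assumption.

**Assumption 3.1.**

*H1. The map $F:\mathbb R^n\to\mathbb R^n$ is continuous.*

*H2. The solution set $\mathcal S$ is nonempty.*

*H3. The map $F$ is monotone: $(F(v)-F(y))^T(v-y)\ge0$ for all $v,y\in\mathbb R^n$.*

These are the hypotheses of [1], with Lipschitz continuity weakened to continuity. We first express the line search through a single scalar.

**Remark 3.2.** Let $\delta_k>0$.

(a) The $m$th trial point is $v_k-t_{k,m}F(v_k)$, where
$$t_{k,m}=c_k\left(\frac{\xi\rho^m}{\delta_k}+\xi^2\rho^{2m}\right).$$
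Here $c_k\ge1$, both summands are positive, and increasing $m$ by one multiplies them by $\rho$ and $\rho^2$. Hence $t_{k,m}\to0$ as $m\to\infty$, and
$$t_{k,0}\ge\xi^2,\qquad t_{k,m-1}\le\rho^{-2}t_{k,m}\quad(m\ge1).\tag{3.1}$$
We write $t_k$ for the accepted trial step, so that $z_k=v_k-t_kF(v_k)$.

(b) After division by $c_k/\delta_k$, the test (2.2) reads $g(v_k,t_{k,m})\ge0$, where
$$g(v,t)=F(v-tF(v))^TF(v)-\sigma t\,\|F(v-tF(v))\|\,\|F(v)\|^2.$$
By H1, the function $g$ is continuous, and $g(v,0)=\|F(v)\|^2$. Every rejected step $t$ satisfies $g(v_k,t)\le0$. This includes a trial point that is a zero of $F$, since then $g(v_k,t)=0$.

**Lemma 3.3.** *Let H1–H3 hold, and suppose that $F(v_k)\ne0$ and $\delta_k>0$. Then Step 2 terminates. If the algorithm does not stop at $z_k$, then, with $\widehat\sigma=w(2-w)\sigma^2$,*
$$\|v_{k+1}-\widehat v\|^2\le\|v_k-\widehat v\|^2-\widehat\sigma\,t_k^4\|F(v_k)\|^4\qquad\text{for all }\widehat v\in\mathcal S,\tag{3.2}$$
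*and $\delta_{k+1}$ is defined and positive.*

*Proof.* Step 2 terminates because $g(v_k,t_{k,m})\to\|F(v_k)\|^2>0$ as $m\to\infty$.

Suppose that $F(z_k)\neq0$. Since $g(v_k,t_k)\ge0$,
$$\lambda_k\|F(z_k)\|=\frac{t_kF(z_k)^TF(v_k)}{\|F(z_k)\|}\ge\sigma t_k^2\|F(v_k)\|^2>0.\tag{3.3}$$
Monotonicity gives $F(z_k)^T(z_k-\widehat v)\ge0$, that is, $F(z_k)^T(v_k-\widehat v)\ge\lambda_k\|F(z_k)\|^2$. Therefore, by (2.1),
$$\|v_{k+1}-\widehat v\|^2\le\|v_k-\widehat v-w\lambda_kF(z_k)\|^2\le\|v_k-\widehat v\|^2-w(2-w)\lambda_k^2\|F(z_k)\|^2.$$
Together with (3.3), this is (3.2). In particular, $s_k\ne0$. Thus $s_k^Ty_k\ge\gamma\|s_k\|^2>0$ by H3, and $\delta_{k+1}>0$. □

**Theorem 3.4.** *Let H1–H3 hold. Then Algorithm 2.1 is well defined, and either it stops at a solution of (1.1) or $\{v_k\}$ converges to a solution of (1.1). The same is true if (2.4) is replaced by any choice of $\delta_{k+1}>0$.*

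*Proof.* By Lemma 3.3 and induction, the algorithm is well defined. By construction, it can stop only at a solution. Suppose that it does not stop. By (3.2), the sequence $\{v_k\}$ is bounded and $t_k\|F(v_k)\|\to0$. Choose an infinite index set $\mathcal K$ along which $v_k\to\bar v\in\mathcal D$.

Assume that $F(\bar v)\ne0$. Then $t_k\to0$ along $\mathcal K$. By (3.1), for large $k\in\mathcal K$ the step $t_k$ is not the first trial, and it follows a rejected step $t_k'\le\rho^{-2}t_k$. Hence
$$0<\|F(\bar v)\|^2=g(\bar v,0)=\lim_{k\to\infty,\ k\in\mathcal K}g(v_k,t_k')\le0,$$
a contradiction. Thus $\bar v\in\mathcal S$.

By (3.2) with $\widehat v=\bar v$, the sequence $\{\|v_k-\bar v\|\}$ is nonincreasing. It tends to zero along $\mathcal K$, so $v_k\to\bar v$. The argument used (2.4) only through $\delta_{k+1}>0$. □

By Remark 2.2, Theorem 3.4 contains [1, Theorem 3.6] for all admissible parameters. Since $F(v_k)\to0$ on an infinite run, any positive tolerance on $\|F(v_k)\|$ is reached after finitely many iterations.

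**Remark 3.5.**

(a) The freedom in $\delta_k$ is due to the second direction. Delete the term $\alpha^2\delta_k$ from $\mu$, and take
$$F(v)=v,\quad \mathcal D=\mathbb R,\quad v_0=w=\sigma=1,\quad \lambda=0,\quad \xi=\tfrac14,\quad \delta_k=2^k.$$
For $0<v\le1$ and $0<t<1$, we have $g(v,t)=(1-t)(1-tv)v^2>0$. Every first trial is therefore accepted, and $v_{k+1}=(1-2^{-k-2})v_k$. It follows that $v_k\ge1-\sum_{j\ge0}2^{-j-2}=\frac12$, although $\mathcal S=\{0\}$. Thus the corresponding single direction method needs some control of $\delta_k$.

(b) The proof of [1, Lemma 3.4] treats $\mu_k/\rho$ as a rejected value, where $\mu_k=\alpha_k+\alpha_k^2\delta_k$ is the accepted one. The value actually tested is $\alpha_k/\rho+\alpha_k^2\delta_k/\rho^2$. The factor $\rho^{-2}$ in (3.1) accounts for this difference.

## 4. Convergence rate

For Lipschitz continuous maps, (3.1) and (3.2) also give estimates whose constants do not involve $\delta_k$. Write $r_k=\operatorname{dist}(v_k,\mathcal S)$. The set $\mathcal S$ is closed, so $r_k>0$ along an infinite run.

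**Assumption 4.1.** *There is $L>0$ such that $\|F(v)-F(y)\|\le L\|v-y\|$ for all $v,y\in\mathbb R^n$.*

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold. Let $\{v_k\}$ be an infinite sequence generated by Algorithm 2.1, with (2.4) or with any positive acceleration parameters. Put*
$$\tau=\min\left\{\xi^2,\ \frac{\rho^2}{2L},\ \frac{\rho^2}{3\sigma Lr_0}\right\},\qquad\kappa=\widehat\sigma\tau^4.$$
*Then*
$$r_{k+1}^2\le r_k^2-\kappa\|F(v_k)\|^4,\qquad k\ge0,\tag{4.1}$$
*and $\min_{0\le k<K}\|F(v_k)\|^4\le r_0^2/(\kappa K)$ for every $K\geq1$. If, in addition, $\varphi\operatorname{dist}(v,\mathcal S)\le\|F(v)\|$ for some $\varphi>0$ and all $v$ near the limit of $\{v_k\}$, then $r_k=O(k^{-1/2})$.*

*Proof.* Taking for $\widehat v$ in (3.2) a solution nearest to $v_k$ gives
$$r_{k+1}^2\le r_k^2-\widehat\sigma t_k^4\|F(v_k)\|^4.$$
In particular, $\|F(v_k)\|\le Lr_k\le Lr_0$. For $0<t\le1/(2L)$, we have $\|F(v_k-tF(v_k))-F(v_k)\|\le\frac12\|F(v_k)\|$, and hence
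$$g(v_k,t)\ge\tfrac12\|F(v_k)\|^2\,(1-3\sigma Lr_0t).$$
Every rejected step is therefore at least $\min\{1/(2L),\,1/(3\sigma Lr_0)\}$. By (3.1), $t_k\ge\tau$, which proves (4.1). Summation gives the bound on the smallest residual.

Under the error bound, (4.1) gives $r_k^2-r_{k+1}^2\ge\kappa\varphi^4r_k^4$ for large $k$. Dividing by $r_k^2r_{k+1}^2$ yields $r_{k+1}^{-2}-r_k^{-2}\ge\kappa\varphi^4$, so $r_k=O(k^{-1/2})$. □

**Remark 4.3.** The linear rate in [1, Theorem 4.2] assumes the squared bound $\varphi\operatorname{dist}(v,\mathcal S)\le\|F(v)\|^2$ near each solution. Its proof also uses estimates obtained from monotonicity and Lipschitz continuity. Under these hypotheses, (4.1) immediately gives the stated conclusion, since $r_{k+1}^2\le(1-\kappa\varphi^2)r_k^2$ for large $k$.

These hypotheses are, however, degenerate. Near a solution, they imply
$$\varphi\operatorname{dist}(v,\mathcal S)\le L^2\operatorname{dist}(v,\mathcal S)^2,$$
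so every sufficiently close point belongs to $\mathcal S$. Then $\mathcal S$ is nonempty, open and closed, which forces $F\equiv0$. For this reason, Theorem 4.2 uses the usual unsquared error bound. No linear rate is claimed under that bound.

## 5. Conclusions

This note gave a short proof that the double direction method of [1], with its one undefined case removed, converges for every solvable problem (1.1) with a continuous monotone map on $\mathbb R^n$. The quadratic term in the step supplies the lower bound on the first trial that is usually obtained from a sufficient descent condition. As a result, no uniform estimates for the acceleration parameter or the search directions are needed. Under the same assumptions, formula (2.4) may be replaced by any positive rule without a new convergence analysis.

## References

1. M. Abdullahi, A. Al-Yaari, A. B. Abubakar, A. S. Halilu, M. A. Muhamed, An effective double direction method for solving convex-constrained nonlinear equations with image restoration, *AIMS Math.*, **10** (2025), 28926–28953. https://doi.org/10.3934/math.20251273
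2. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
3. M. L. N. Gonçalves, T. C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, preprint, Optimization Online, 2021.
4. A. S. Halilu, A. Majumder, M. Y. Waziri, A. M. Awwal, K. Ahmed, On solving double direction methods for convex constrained monotone nonlinear equations with image restoration, *Comput. Appl. Math.*, **40** (2021). https://doi.org/10.1007/s40314-021-01624-1
5. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, 2026, arXiv:2605.15570.
6. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, 2024, arXiv:2403.14924.
7. P. R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, 2018, arXiv:1809.07180.
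8. S. H. Khan, A Picard–Mann hybrid iterative process, *Fixed Point Theory Appl.*, **2013** (2013), 69.
9. M. Kimiaei, S. Shabani, M. Breuß, Subspace methods for min-max problems, 2026, arXiv:2609.17375.
10. Y. Ou, L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algorithms*, **93** (2023), 1639–1660.
11. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer, 1998, 355–369.
12. C. Wang, Y. Wang, C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Methods Oper. Res.*, **66** (2007), 33–46.
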